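\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\journal{ }

\begin{document}
\begin{frontmatter}

\title{A Simple Proof of the Semidefinite Approximation Bound for
Nonconvex Quadratic Optimization with Ellipsoid Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the SDP relaxation of (ECQP), the minimization of a nonconvex
nonhomogeneous quadratic function over an intersection of ellipsoids. We give a
short, self-contained proof of the approximation bound of Hsia, Wang and Xu
[arXiv:1410.3571]. The Sturm--Zhang rank-one decomposition turns out to be
unnecessary: each column of a Cholesky factor of the SDP solution yields a
feasible point, and the best of these points meets the bound. The same argument
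gives a better constant, which we apply to quadratic programming over the
assignment polytope.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This note concerns the problem
\begin{align}
\min_{x\in\mathbb R^n}&\quad f(x)=x^TAx+2b^Tx \label{ECQP}\tag{ECQP}\\
{\rm s.t.}&\quad \|F^kx+g^k\|^2\le 1,\quad k=1,\ldots,m.\nonumber
\end{align}
Here $A$ is an arbitrary real symmetric matrix, and the matrices $F^k$ and
vectors $b,g^k$ are real and of compatible sizes.

\begin{ass}\label{as1}
$\gamma:=\max_{k=1,\ldots,m}\|g^k\|<1$.
\end{ass}

In terms of the matrices
\[
B=\begin{bmatrix}A&b\\ b^T&0\end{bmatrix},\qquad
B^k=\begin{bmatrix}(F^k)^TF^k&(F^k)^Tg^k\\ (g^k)^TF^k&\|g^k\|^2-1\end{bmatrix},
\]
the standard semidefinite relaxation of \eqref{ECQP} is
\begin{align}
\min&\quad B\bullet X\nonumber\\
{\rm s.t.}&\quad B^k\bullet X\le 0,\quad k=1,\ldots,m,\label{SDP}\tag{SDP}\\
&\quad X_{n+1,n+1}=1,\quad X\succeq 0.\nonumber
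\end{align}

\begin{ass}\label{as2}
The minimum in \eqref{SDP} is attained.
\end{ass}

Write $v(\cdot)$ for the optimal value of a problem. As the origin is feasible,
\begin{equation}\label{neg}
v({\rm SDP})\le v({\rm ECQP})\le f(0)=0.
\end{equation}
Tseng \cite{Tseng} rounded a solution of \eqref{SDP} to a feasible point with
approximation ratio $(1-\gamma)^2/(\sqrt m+\gamma)^2$. The main theorem of
Hsia, Wang and Xu replaces $m$ by a number of order at most $\sqrt m$.

\begin{thm}[\cite{HWX}, Section 1 and Theorem 3.2]\label{hwx}
Let Assumptions \ref{as1} and \ref{as2} hold, and put
\[
r_0:=\left\lceil\frac{\sqrt{8m+17}-3}{2}\right\rceil,\qquad
\widetilde r:=\min\{r_0,n+1\}.
\]
Given an optimal solution of \eqref{SDP}, one can compute in polynomial time a
feasible point $x$ of \eqref{ECQP} with
\[
f(x)\le\frac{(1-\gamma)^2}{(\sqrt{\widetilde r}+\gamma)^2}\cdot v({\rm SDP}).
\]
\end{thm}

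The proof in \cite{HWX} quotes two theorems. The first is rank reduction
\cite{Pa,Be}. The second is the decomposition theorem of Sturm and Zhang
\cite{SZ}, which splits the SDP solution into rank-one terms that all satisfy a
prescribed quadratic inequality. Following Tseng, a max--min estimate then
selects one term. This term is dehomogenized to a possibly infeasible point,
which is reflected if necessary and pulled back into the feasible region by a
step-length estimate.

More direct roundings are known in special cases. When $b=0$ and all $g^k=0$,
the rank-one factors of an SDP solution are themselves feasible, so a solution
of rank $r$ gives the ratio $1/r$; compare the bound $1/\min\{m-1,n\}$ of Ye and
Zhang \cite{YZ}. This familiar observation is the closest precedent for our
argument. Randomized roundings with a logarithmic loss in $m$ were found by
Nemirovski, Roos and Terlaky \cite{NRT} for concentric ellipsoids, and by Ye
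\cite{Ye} for $A\preceq0$ and $b=0$. The journal version \cite{HWXj} of
\cite{HWX} adds a randomized bound of sharp order in $m$ for \eqref{ECQP}. We
deal only with the deterministic bound.

The plan of the note is the following. Section 2 proves the classical rank
reduction, the one tool that we keep from \cite{HWX}. Section 3 replaces the
Sturm--Zhang theorem and the rounding built on it by a Cholesky factorization
and one averaging inequality. The resulting point, in general different from
that of \cite{HWX}, satisfies
\[
f(x)\le\frac{(1-\gamma)^2}{\widetilde r-1+(1-\gamma)^2}\cdot v({\rm SDP}),
\]
which implies Theorem \ref{hwx} for all $m$, $n$ and $\gamma$. These two
sections use only elementary linear algebra. Section 4 records the consequence
for the assignment polytope, and Section 5 concludes.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the
$i$th coordinate vector and $I$ for the identity matrix. For symmetric matrices,
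$P\bullet Q={\rm tr}(PQ)$, and $P\succeq0$ means that $P$ is positive
semidefinite. Running times refer to exact real arithmetic, with matrix
factorizations and eigenvalue computations counted as polynomial-time
operations, as is usual for rank reduction.

\section{Low-Rank Solution of the Relaxation}

The next lemma and its proof go back to Barvinok \cite{Ba} and Pataki \cite{Pa};
see also Beck \cite{Be}. We include the argument so that nothing is left to a
citation.

\begin{lem}\label{rank}
Any optimal solution of \eqref{SDP} can be converted in polynomial time into an
optimal solution of rank at most $\widetilde r$.
\end{lem}

\begin{proof}
Let $X=WW^T$ be optimal, where $W$ has $r={\rm rank}(X)\le n+1$ columns. Suppose
that $r>r_0$. Then $(2r+1)^2\ge 8m+17$, that is, $r(r+1)/2\ge m+2$. Hence some
nonzero symmetric $r\times r$ matrix $S$ solves the $m+1$ homogeneous linear
equations
\[
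(WSW^T)_{n+1,n+1}=0,\qquad B^k\bullet WSW^T=0,\quad k=1,\ldots,m.
\]
Divide $S$ by an eigenvalue of largest absolute value, so that $I\pm S\succeq0$
and $I-S$ is singular. The two matrices $W(I\pm S)W^T$ are feasible and have
midpoint $X$, so both are optimal. Replacing $X$ by $W(I-S)W^T$ lowers the rank.
After at most $n$ such steps, the rank is at most $r_0$.
\end{proof}

\section{Approximation Bound for General Case}

Let $X$ be any feasible solution of \eqref{SDP}, let $r$ be its rank, and write
\[
X=\begin{bmatrix}Z&z\\ z^T&1\end{bmatrix}.
\]
The Schur complement $Z-zz^T$ is positive semidefinite of rank $r-1$. Take any
factorization of it into $r-1$ terms, for instance by Cholesky's method:
\[
Z-zz^T=\sum_{i=1}^{r-1}u_iu_i^T,\qquad b^Tu_i\le0.
\]
The inequalities are arranged by changing $u_i$ to $-u_i$ where needed, and the
sum is empty if $r=1$. Substitution in \eqref{SDP} gives
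\begin{align}
f(z)+\sum_{i=1}^{r-1}u_i^TAu_i&=B\bullet X,\label{obj}\\
\|F^kz+g^k\|^2+\sum_{i=1}^{r-1}\|F^ku_i\|^2&=B^k\bullet X+1\le1,
\quad k=1,\ldots,m.\label{con}
\end{align}
Put $\delta:=1-\gamma$, and let $x$ be a point with the least value of $f$ among
\[
z,\ \delta u_1,\ \ldots,\ \delta u_{r-1}.
\]

\begin{thm}\label{main}
Under Assumption \ref{as1}, the point $x$ is feasible for \eqref{ECQP} and
\begin{equation}\label{round}
f(x)\le\frac{\delta^2}{r-1+\delta^2}\;B\bullet X.
\end{equation}
If Assumption \ref{as2} also holds and $X$ is supplied by Lemma \ref{rank}, then
\begin{equation}\label{new}
f(x)\le\frac{(1-\gamma)^2}{\widetilde r-1+(1-\gamma)^2}\cdot v({\rm SDP})
\le\frac{(1-\gamma)^2}{(\sqrt{\widetilde r}+\gamma)^2}\cdot v({\rm SDP}).
\end{equation}
\end{thm}

\begin{proof}
By \eqref{con}, the point $z$ is feasible and $\|F^ku_i\|\le1$. Thus
$\|F^k(\delta u_i)+g^k\|\le\delta+\gamma=1$, and every $\delta u_i$ is feasible
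too. Since $b^Tu_i\le0$, we have $f(\delta u_i)\le\delta^2u_i^TAu_i$. The choice
of $x$ and \eqref{obj} now give
\[
(\delta^2+r-1)f(x)\le\delta^2f(z)+\sum_{i=1}^{r-1}f(\delta u_i)
\le\delta^2\,B\bullet X,
\]
which is \eqref{round}. If $X$ comes from Lemma \ref{rank}, then
$B\bullet X=v({\rm SDP})\le0$ by \eqref{neg}, and \eqref{new} follows from
\[
0<r-1+\delta^2\le\widetilde r-1+\delta^2\le\widetilde r
\le(\sqrt{\widetilde r}+\gamma)^2.\qedhere
\]
\end{proof}

Computing $x$ from $X$ takes one factorization, $r-1$ sign checks and $r$
evaluations of $f$. Theorem \ref{hwx} is therefore proved.

The ingredients of this rounding are known separately. The splitting of $X$ into
a mean $z$ and a covariance $Z-zz^T$ is standard, as is the fact that $z$
satisfies the convex constraints; see \cite[Section 3.3]{PB}. The factor
$(1-\gamma)^2$ already occurs in \cite{Ye}, and a sign choice controls the
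linear term in \cite{Tseng,HWX}. Our contribution is to observe that together
they make the Sturm--Zhang theorem unnecessary. In \cite{Tseng,HWX}, that
theorem makes every rank-one term good for the objective, and averaging finds a
term that is acceptable for the constraints. Here the roles are exchanged. The
vectors $(z^T,1)^T$ and $(u_i^T,0)^T$ have last coordinate $1$ or $0$, so each
yields a feasible point at once, and averaging is applied to the single
objective.

The two ratios in \eqref{new} agree when $\gamma=0$, and the first is strictly
larger whenever $\gamma>0$. For $m=1$ it equals $1$ for every $\gamma$, which
recovers the known exactness of the relaxation for the trust-region subproblem.
The following example, which is not needed for Theorem \ref{hwx}, shows that the
coefficient in \eqref{round} is the best possible for every $r$ and $\gamma$.

\begin{exa}\label{sharp}
Fix $r\ge1$, $\gamma\in[0,1)$ and $c\in(0,1)$ with $c^2r-1+\delta^2>0$. By
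compactness of the sphere, there are unit vectors $a^1,\ldots,a^m\in\mathbb R^r$
such that $\max_k(a^k)^Tx\ge c\|x\|$ for all $x$. Consider the instance
\begin{align*}
\min_{x\in\mathbb R^r}&\quad f(x)=(\delta+\gamma x_1)^2-\delta^2-c^2\|x\|^2\\
{\rm s.t.}&\quad \big((a^k-\gamma e_1)^Tx+\gamma\big)^2\le1,\quad k=1,\ldots,m.
\end{align*}
Every feasible $x$ has $c\|x\|\le\delta+\gamma x_1$, and hence
$f(x)\ge-\delta^2$. Let $X$ be the rank-$r$ matrix with $z=e_1$ and
$u_i=e_{i+1}$. The left side of \eqref{con} equals $\|a^k\|^2=1$, so $X$ is
feasible. By \eqref{obj}, $B\bullet X=-(c^2r-1+\delta^2)<0$. Therefore
\[
v({\rm ECQP})\ge\frac{\delta^2}{c^2r-1+\delta^2}\;B\bullet X,
\]
and this coefficient tends to the one in \eqref{round} as $c\to1$.
\end{exa}

\section{Application to the Assignment Polytope}

Let $n\ge2$, and let $\Omega\subset\mathbb R^{n^2}$ be the set of doubly
stochastic $n\times n$ matrices. As in \cite{FLY,HWX}, we wish to minimize a
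quadratic function $f$ over $\Omega$. Let $\underline p$ and $\overline p$ be
its least and greatest values there. A point $x\in\Omega$ is called
$\epsilon$-minimal if $f(x)-\underline p\le\epsilon(\overline p-\underline p)$.

We use the reformulation in \cite{HWX}. Let $x^0$ have all entries $1/n$. Let
the columns of $N$ be a basis of the space of matrices with zero row and column
sums, and let $N_k$ be the $k$th row of $N$. Then $x^0+Ny\in\Omega$ exactly when
\[
\left(2N_ky+\frac2n-1\right)^2\le1,\quad k=1,\ldots,n^2.
\]
Minimizing $f(x^0+Ny)-f(x^0)$ under these constraints is an instance of
\eqref{ECQP} with $m=n^2$ and $\gamma=1-2/n$. Since $N$ has full column rank,
\eqref{con} bounds $z$ and all $u_i$. The nonempty feasible set of \eqref{SDP}
is thus compact, and Assumption \ref{as2} holds. With $r_0$ evaluated at
$m=n^2$, set
\[
\rho(n):=\frac{4}{n^2(r_0-1)+4}.
\]

\begin{cor}
From an optimal solution of the relaxation, a $(1-\rho(n))$-minimal point of
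$\Omega$ can be computed in polynomial time.
\end{cor}

\begin{proof}
Theorem \ref{main} and \eqref{neg} give $x\in\Omega$ with
$f(x)-f(x^0)\le\rho(n)(\underline p-f(x^0))$. Hence
\[
f(x)-\underline p\le(1-\rho(n))(f(x^0)-\underline p)
\le(1-\rho(n))(\overline p-\underline p).\qedhere
\]
\end{proof}

The corresponding quantity in \cite{HWX} is
$g(n)=4/\big(n^2(\sqrt{r_0}+1-2/n)^2\big)$. For $n\ge3$ we have
$\rho(n)>4/(n^2r_0)>g(n)$, although the order in $n$ is unchanged.

\section{Conclusion}

The bound of Hsia, Wang and Xu follows from a dimension count, a Cholesky
factorization and the triangle inequality. This route also lowers the
denominator $(\sqrt{\widetilde r}+\gamma)^2$ to $\widetilde r-1+(1-\gamma)^2$.
The rounding inequality \eqref{round} is sharp in terms of the rank and
$\gamma$. Example \ref{sharp} uses many constraints, however, and does not
determine the best ratio for a given $m$.

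\end{document}
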